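\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\htau}{\widehat{\tau}}
\DeclareMathOperator{\tr}{tr}

\title{A uniform invariance principle for Gaussian pseudo-maximum
likelihood estimation of linear time series models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the conditional sum of squares estimate in vector linear time
series models whose filters are holomorphic in the open unit disc and have
a closed form, in the sense of being definable in an o-minimal structure.
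No restriction is placed on poles or zeros on the unit circle, and the
parameter set need not be compact or identified. This admits, in any
combination, fractional, seasonal and cyclical integration, autoregressive
and moving average unit roots, cointegration and cancelling factors. For
martingale difference innovations with $q\in(2,3]$ moments, we prove that
maxima of the pseudo-likelihood ratio have the same joint distribution as
under Gaussian innovations, with Prokhorov error $n^{-(q-2)/(2q+2)}$ up to
logarithms, uniformly over all nonexplosive parameter values. Limit laws
obtained under Gaussianity therefore hold without it. The estimate attains
the best possible rate at every parameter value, up to logarithms, and
likelihood ratio confidence sets calibrated by Gaussian simulation have
uniformly exact asymptotic coverage.
\end{abstract}

\section{Introduction}

Autoregressive moving average (ARMA) models are usually fitted by a Gaussian
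likelihood, although few series are believed to be Gaussian. The practice
rests on an invariance property. In a stationary, invertible and identified
model, the estimate has the same limit distribution for all martingale
difference innovations of constant conditional variance \cite{DH,Hannan}.
Hualde and Robinson \cite{HR} established this property for the conditional
sum of squares estimate in a class of models typified by
\begin{equation}\label{farima}
\alpha(L)(1-L)^{\delta_0}x_t=\beta(L)\varepsilon_t ,
\end{equation}
where $L$ is the lag operator, $\alpha$ and $\beta$ are polynomials, and
$\delta_0$ lies in an arbitrarily long interval. Their purpose was to free
the investigator from having to know whether the series is stationary or
invertible. Later work has supplied moment bounds \cite{CHI} and extensions
to vector series \cite{Nielsen}, heteroskedasticity \cite{CNT} and
deterministic trends \cite{HN}.

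Much prior knowledge is still needed to apply this theory. The zeros of
$\alpha$ and $\beta$ must stay away from the unit circle, and must not
cancel. When such conditions fail, the limit distribution changes. Separate
theories exist for autoregressive unit roots \cite{CW}, moving average unit
roots \cite{DS}, cointegration \cite{Johansen}, fractional cointegration
\cite{JN,RH}, a spectral pole at an unknown frequency \cite{GHR} and nearly
cancelling roots \cite{AC}. Each has its own normalization and moment
conditions, and the investigator must know which applies. The regimes also
overlap. Already in (\ref{farima}) with $\alpha(L)=1-\phi L$ and $\beta=1$,
the points $(\delta,\phi)=(0,1)$ and $(1,0)$ describe the same process, which
is a practical difficulty in volatility modeling \cite{LPSY}.

A single limit distribution cannot cover all these cases, but the invariance
property might. If it held uniformly in the parameter, every distribution
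needed for inference could be obtained by simulating the Gaussian model.
Uniform results of this kind are known for autoregressions, where the
estimate is explicit. Mikusheva \cite{Mik} justified the simulation-based
intervals of \cite{Andrews,Hansen} for scalar series with one root that may
be near unity. The closest precedent for our work is that of Holberg and
Ditlevsen \cite{HD}, who treat first-order vector autoregressions. They
exclude seasonal unit roots and higher orders of integration, and bound the
conditioning of the eigenvectors. Both proofs divide the parameter space
into regimes and find the limit in each. We prove the invariance property
for all the models just mentioned, and their combinations, without
identifying any regime or any limit.

Our model for the $r\times1$ observable $x_t$ is
\begin{equation}\label{model}
\Pi(L;\tau_0)x_t=\varepsilon_t,\quad t\ge1;\qquad x_t=0,\quad t\le0,
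\end{equation}
where $\Pi(z;\tau)=I+\sum_{j\ge1}\Pi_j(\tau)z^j$ is a known function with
real $r\times r$ coefficients, and $\tau_0$ is an unknown point of a set
$\T\subset\R^p$. Given $x_1,\dots,x_n$, put
\begin{equation}
\varepsilon_t(\tau)=\Pi(L;\tau)x_t,\qquad
\Sigma_n(\tau)=\frac1n\sum_{t=1}^n\varepsilon_t(\tau)\varepsilon_t(\tau)',
\qquad R_n(\tau)=\det\Sigma_n(\tau).
\end{equation}
Twice the Gaussian log likelihood ratio, with the innovation covariance
matrix concentrated out, is
\begin{equation}
\Lambda_n(\tau)=n\log R_n(\tau_0)-n\log R_n(\tau).
\end{equation}
As $R_n$ need not attain its infimum, the estimate $\htau$ is any measurable
point of $\T$ at which $n\log R_n$ is within $1/n$ of its infimum. The
infimum is finite outside the exceptional event of Theorem \ref{th1}, and the
definitions of $\htau$ and $\Lambda_n$ on that event are immaterial.

The proofs rest on one observation. A filter that has a closed form takes
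each value in the unit disc a bounded number of times. By a theorem of
Cartwright \cite{Cart}, its coefficients then cannot grow abruptly. Because it
also oscillates boundedly often on each circle, no single long lag can carry
much weight. Both statements are uniform in the parameters. They confine the
maximization to a region in which no one innovation is influential, and
there the innovations can be replaced by Gaussian ones, one at a time.

Several tools are borrowed. The link between bounded valence and doubling
inequalities is familiar in analytic geometry \cite{RY}, and the entropy of
definable families is controlled through \cite{Lask}. Our lower bound on
sums of squares adapts the block small-ball method of \cite{SMTJR}.
Lindeberg's replacement method was applied to polynomials in \cite{Rotar} and
to smoothed maxima in \cite{Chatterjee}; see also \cite{CCK}.

Section \ref{sec2} gives the conditions, the rate of convergence and the
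invariance principle (Theorem \ref{th2}), followed by applications to
asymptotic normality and confidence sets. Section \ref{sec3} allows for
deterministic terms and initial values. Section \ref{sec4} discusses the
scope of the conditions. Section \ref{sec5} contains the lemmas and their
proofs.

\section{Consistency and invariance}\label{sec2}

\subsection{Consistency of $\htau$}

We first make precise the term ``closed form.'' An o-minimal structure is a
collection of subsets of the spaces $\R^m$, $m\ge1$, with three properties.
It contains the sets defined by polynomial inequalities. It is closed under
finite unions, complements, products and coordinate projections. Its subsets
of $\R$ are finite unions of points and intervals. We fix one such structure
and call its sets, and the functions whose graphs it contains,
\emph{definable}, identifying $\mathbb C$ with $\R^2$. The reader may take the
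structure $\R_{\mathrm{an},\exp}$ of \cite{DM}. It contains every function
built in finitely many steps from arithmetic operations, the real
exponential, logarithm and arctangent, and the sine and cosine on bounded
intervals. Write $\D=\{z:|z|<1\}$.

\begin{itemize}
\item[A1.]
\begin{itemize}
\item[(i)] For every $\tau\in\T$, $\Pi(z;\tau)$ is holomorphic in $\D$;
\item[(ii)] $\Pi$ is the restriction to $\D\times\T$ of a definable function;
\item[(iii)] $\tau_0\in\T_0=\{\tau\in\T:\det\Pi(z;\tau)\neq0
\text{ for all }z\in\D\}$.
\end{itemize}
\end{itemize}

The set $\T$ is arbitrary. Neither identification nor continuity in $\tau$
is assumed, and (iii) says only that the true process is not explosive.
Conditions (i) and (ii) hold for vector ARMA filters $\beta(z)^{-1}\alpha(z)$
of given orders, with $\alpha$ unrestricted and $\det\beta(z)\ne0$ in $\D$.
They hold for $(1\pm z)^\delta$ and $(1-2z\cos\omega+z^2)^\delta$, with
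$\omega\in[0,\pi]$ and $\delta$ in any bounded set. Indeed these are products
of powers $w^\delta=\exp(\delta\log|w|+i\delta\arg w)$ in which
$\operatorname{Re}w>0$, so that $\delta\arg w$ is bounded. They also hold for
the exponential of a polynomial with bounded coefficients \cite{Bloom}.
Holomorphy and definability are preserved by sums and products. Thus A1
covers vector, seasonal and cyclical versions of (\ref{farima}), and the
fractionally cointegrated autoregressions of \cite{JN}.

\begin{itemize}
\item[A2.] The $\varepsilon_t$ are adapted to a filtration $(\F_t)$. For some
positive definite $\Sigma_0$, some $q\in(2,3]$ and some $\kappa<\infty$, the
vectors $e_t=\Sigma_0^{-1/2}\varepsilon_t$ almost surely satisfy
\[
\Ex(e_t\mid\F_{t-1})=0,\qquad \Ex(e_te_t'\mid\F_{t-1})=I,\qquad
\Ex(\|e_t\|^q\mid\F_{t-1})\le\kappa .
\]
\end{itemize}

This is weaker than the corresponding condition of \cite{HR}, which requires
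stationarity, ergodicity and constant conditional fourth moments. We take
$\kappa$ large enough to admit Gaussian innovations.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or matrix, and
$n\ge3$. The letter $K$ denotes a generic constant depending only on
$(\Pi,\T,q,\kappa)$, and $\ell$ denotes a generic quantity $K(\log n)^K$.
\emph{All bounds are therefore uniform in $\tau_0\in\T_0$, in $\Sigma_0$ and
in the law of the innovations.} For bounded $n$ our probability bounds become
trivial on enlarging $K$, so the proofs take $n$ larger than any such
constant.

We measure the distance of $\tau$ from $\tau_0$ through the coefficients
$g_j(\tau)$ of
\begin{equation}\label{gdef}
g(z;\tau)=\Sigma_0^{-1/2}\Pi(z;\tau)\Pi(z;\tau_0)^{-1}\Sigma_0^{1/2}-I,
\end{equation}
setting
\begin{equation}
d_n(\tau)^2=n\sum_{j=1}^n\|g_j(\tau)\|^2 .
\end{equation}
For $\Pi=1-\phi z$ and $\phi_0=1$, this gives $d_n=n|\phi-1|$. For
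$\Pi=(1-z)^\delta$ it gives $d_n\ge n^{1/2}|\delta-\delta_0|$, and $d_n^2/n$
diverges when $\delta\le\delta_0-\frac12$, which is the source of the
nonuniformity studied in \cite{HR}.

\begin{theorem}\label{th1}
Let (\ref{model}) and \textup{A1, A2} hold. Then outside an event of
probability at most $\ell n^{1-q/2}$,
\begin{equation}\label{basic}
\Lambda_n(\tau)\le\ell-\min\{d_n(\tau)^2,n\}/\ell
\qquad\text{for all }\tau\in\T,
\end{equation}
and consequently $d_n(\htau)\le\ell$.
\end{theorem}

Only the logarithms could be improved. Under Gaussianity the
Kullback--Leibler divergence between the laws of the sample at $\tau_0$ and
at $\tau$ is $\frac12\sum_{j<n}(n-j)\|g_j(\tau)\|^2\le\frac12d_n(\tau)^2$.
No procedure can therefore distinguish $\tau_0$ from a sequence along which
$d_n\to0$.

\begin{proof}
Let $\HH$ consist of the scalar functions
\begin{equation}\label{family}
f(z)=\tr\bigl[C\{\Pi(z;\tau)\Pi(z;\tau_1)^{-1}-I\}\bigr],\qquad
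C\in\R^{r\times r},\ \tau\in\T,\ \tau_1\in\T_0 .
\end{equation}
This family does not depend on $\tau_0$ or $\Sigma_0$, and by A1 it meets the
requirements of Section \ref{sec5}. Call a matrix function
$g=\sum_{j\ge1}g_jz^j$, with $r$ columns and at most $r$ rows,
\emph{admissible} if its entries lie in $\HH$. Define
\[
d(g)^2=n\sum_{j=1}^n\|g_j\|^2,\qquad v_t(g)=\sum_{j=1}^{t-1}g_je_{t-j}.
\]
Let $E$ and $V(g)$ be the matrices with rows $e_t'$ and $v_t(g)'$,
$1\le t\le n$, and let $S=E'E/n$. We work on the event of Lemma
\ref{l4}(i), where in particular $\|S-I\|\le\frac12$.

Take $g=g(\cdot;\tau)$ and $V=V(g)$. Because
$\Sigma_0^{-1/2}\varepsilon_t(\tau)=e_t+v_t(g)$,
\begin{equation}\label{logdet}
\Lambda_n(\tau)=-n\log\det\bigl(I+n^{-1}S^{-1/2}DS^{-1/2}\bigr),\qquad
D=E'V+V'E+V'V .
\end{equation}
For any unit vector $a$, the row $a'g$ is admissible and $V(a'g)=Va$. By Lemma
\ref{l4}(i), there is a fixed $\ell_1$ of the form $K(\log n)^K$ such that
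\begin{equation}\label{selfnorm}
\|E'Va\|\le\ell_1\|Va\|,\qquad \|Va\|^2\ge d(a'g)^2/\ell_1 .
\end{equation}
Hence $a'Da\ge\|Va\|^2-2\ell_1\|Va\|\ge\frac12\|Va\|^2-2\ell_1^2$, and
\[
\frac{a'Da}{a'Sa}\ge\frac{d(a'g)^2}{3\ell_1}-4\ell_1^2 .
\]
Every eigenvalue of $S^{-1/2}DS^{-1/2}$ is thus at least $-4\ell_1^2$. Some
coordinate vector $a$ has $d(a'g)^2\ge d_n(\tau)^2/r$, so the largest
eigenvalue is at least $d_n(\tau)^2/(3r\ell_1)-4\ell_1^2$. Using
$1-x+y\ge(1-x)(1+y)$ for $x,y\ge0$, we obtain
\begin{align*}
\Lambda_n(\tau)&\le-rn\log\Bigl(1-\frac{4\ell_1^2}{n}\Bigr)
-n\log\Bigl(1+\frac{d_n(\tau)^2}{3r\ell_1n}\Bigr)\\
&\le8r\ell_1^2-\frac12\min\Bigl\{\frac{d_n(\tau)^2}{3r\ell_1},\,n\Bigr\}.
\end{align*}
This is (\ref{basic}). The last claim follows from
$\Lambda_n(\htau)\ge\Lambda_n(\tau_0)-1/n=-1/n$.
\end{proof}

\subsection{Invariance of the distribution}

Let $P$ be the probability under (\ref{model}) and A2. Let $P^*$ be the
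probability under (\ref{model}) with the same $\tau_0$ and independent
$N(0,\Sigma_0)$ innovations. Fix an integer $k$, on which $K$ may now depend.
Given any subsets $\T_1,\dots,\T_k$ of $\T$, which may vary with $n$ and
$\tau_0$, define $M=(M_1,\dots,M_k)$ by
\begin{equation}
M_i=\max\Bigl\{\sup_{\tau\in\T_i}\Lambda_n(\tau),\,-\log n\Bigr\}.
\end{equation}
The lower truncation affects only sets that the likelihood decisively
rejects. Likelihood ratio statistics are differences of two $M_i$, and
comparison of two $M_i$ tells whether a given set contains a maximizer. For
$B\subset\R^k$, write $B^\eta$ for the set of points whose distance from $B$,
in the maximum norm, is at most $\eta$.

\begin{theorem}\label{th2}
Let (\ref{model}) and \textup{A1, A2} hold. Then for all $\T_1,\dots,\T_k$,
all Borel sets $B\subset\R^k$ and all $\eta\in(0,1]$,
\begin{equation}\label{inv}
P(M\in B)\le P^*(M\in B^\eta)+\ell\,\eta^{-q}n^{1-q/2},
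\end{equation}
and likewise with $P$ and $P^*$ interchanged. In particular, the Prokhorov
distance between the two laws of $M$ is at most $\ell n^{-\gamma}$, where
$\gamma=(q-2)/(2q+2)$.
\end{theorem}

\begin{proof}
The last claim is the case $\eta=n^{-\gamma}$, for which
$\eta^{-q}n^{1-q/2}=\eta$. We may assume $\eta\ge n^{-1/6}$, since otherwise
(\ref{inv}) is trivial. There are three steps, of which the first two apply
equally under $P$ and $P^*$.

\emph{Reduction to quadratic forms.} By (\ref{basic}) there is a fixed
$\rho=K(\log n)^K$ such that, on the event of Lemma \ref{l4}(i),
$\Lambda_n(\tau)<-\log n$ whenever $d_n(\tau)>\rho$. On that event we may
replace each $\T_i$ by $\T_i\cap\{d_n\le\rho\}$. Put
\begin{equation}
Q_n(\tau)=-\tr D=-2\tr(V'E)-\|V\|^2 .
\end{equation}
If $d_n(\tau)\le\rho$, then $\|D\|\le\ell$ by Lemma \ref{l4}(i). For
symmetric $X$ with $\|X\|\le n/2$ we have
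$|n\log\det(I+X/n)-\tr X|\le\|X\|^2/n$. Also
$|\tr(S^{-1}D)-\tr D|\le2\|S-I\|\|D\|$. So (\ref{logdet}) gives
\begin{equation}\label{expand}
|\Lambda_n(\tau)-Q_n(\tau)|\le K\bigl(\|S-I\|\|D\|+\|D\|^2/n\bigr)
\le\ell\bigl(\|S-I\|+1/n\bigr).
\end{equation}
By Lemma \ref{l4}(ii), this is at most $\eta/10$ outside a further event of
probability at most $\ell\eta^{-q/2}n^{1-q/2}$.

\emph{Discretization and smoothing.} As explained after Lemma \ref{l1}, each
set $\T_i\cap\{d_n\le\rho\}$ contains a nonrandom net $\mathcal N_i$ of at
most $n^K$ points. Restriction to it changes the supremum of $Q_n$ by at most
$Kn^{-2}$. Define
\[
\widetilde M_i=\frac1\beta\log\Bigl\{e^{-\beta\log n}
+\sum_{\tau\in\mathcal N_i}e^{\beta Q_n(\tau)}\Bigr\},
\qquad \beta=K\eta^{-1}\log n .
\]
The smoothed maximum $\beta^{-1}\log\sum_{i\le N}e^{\beta y_i}$ exceeds
$\max_iy_i$ by between $0$ and $\beta^{-1}\log N$. If the constant in $\beta$
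is large enough, it follows that
\begin{equation}\label{approx}
\max_{i\le k}|M_i-\widetilde M_i|\le\eta/3
\end{equation}
outside an event of probability at most $\ell\eta^{-q}n^{1-q/2}$.

\emph{Replacement of the innovations.} By mollifying the indicator of
$B^{\eta/2}$, we obtain $\psi:\R^k\to[0,1]$ which equals 1 on $B^{\eta/3}$,
vanishes outside $B^{2\eta/3}$, and has $j$th derivatives bounded by
$K\eta^{-j}$ for $j\le3$. The $j$th derivative of the smoothed maximum in
directions $u_1,\dots,u_j$ is $\beta^{j-1}$ times a joint cumulant of their
coordinates, the index $i$ being drawn with probability proportional to
$e^{\beta y_i}$. For $j\le3$ it is therefore bounded by
$K\beta^{j-1}\prod_l\|u_l\|_\infty$. Thus $\psi(\widetilde M)$, as a function
of the $Q_n(\tau)$ with $\tau\in\bigcup_i\mathcal N_i$, satisfies the
condition of Lemma \ref{l3} with $K\beta$ in place of $\beta$. That lemma
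gives
\[
|\Ex\psi(\widetilde M)-\Ex^*\psi(\widetilde M)|
\le K(\beta\rho^2\log n)^qn^{1-q/2}\le\ell\eta^{-q}n^{1-q/2}.
\]
When (\ref{approx}) holds,
$1(M\in B)\le\psi(\widetilde M)\le1(M\in B^\eta)$. Both inequalities of the
theorem follow.
\end{proof}

Call a sequence of estimates $\widetilde\tau$ an \emph{approximate maximizer}
if $\Lambda_n(\widetilde\tau)=\sup_{\T}\Lambda_n-o_p(1)$. Limit laws derived
from weak convergence of the likelihood process are normally valid for all
such sequences; see Theorem 3.2.2 of \cite{VW}.

\begin{corollary}\label{cor}
Let (\ref{model}) and \textup{A1, A2} hold, with $\tau_0$, $\Sigma_0$ and the
law of the innovations allowed to vary with $n$, for fixed $q$ and $\kappa$.
\begin{itemize}
\item[(i)] If the likelihood ratio statistic for a true hypothesis, simple or
composite, has a limit law under $P^*$, then it has the same limit law under
$P$.
\item[(ii)] Let $H_n$ be measurable maps from $\T$ to a metric space. If under
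$P^*$ every approximate maximizer satisfies $H_n(\widetilde\tau)\to_dZ$, then
$H_n(\htau)\to_dZ$ under $P$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $\T_1=\T$. For (i), let $\T_2$ be the hypothesis. As $\tau_0\in\T_2$,
both suprema are nonnegative and the statistic is $M_1-M_2$.

For (ii), let $F$ be closed, $\T_2=H_n^{-1}(F)$ and $\eta=1/\log n$. By
(\ref{inv}),
\[
P\{H_n(\htau)\in F\}\le P(M_2\ge M_1-1/n)+o(1)
\le P^*(M_2\ge M_1-3\eta)+o(1).
\]
On the last event the truncation of $M_2$ is inactive, because $M_1\ge0$. Let
$\widetilde\tau$ maximize $\Lambda_n$ to within $1/n$ over $\T_2$ on this
event, and over $\T$ otherwise. The choice can be made measurably. Indeed
$R_n(\tau)$ is continuous in $(\Pi_1(\tau),\dots,\Pi_n(\tau))$, so both suprema
can be taken over fixed countable sets. Then $\widetilde\tau$ is an
approximate maximizer, and
\[
\limsup P\{H_n(\htau)\in F\}\le\limsup P^*\{H_n(\widetilde\tau)\in F\}
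\le\Pr(Z\in F).
\]
The portmanteau theorem completes the proof.
\end{proof}

\subsection{Asymptotic normality of $\htau$}

The classical conclusion is recovered at regular parameter values. In this
subsection $\tau_0$ and $\Sigma_0$ are fixed, and constants may depend on
them.

\begin{itemize}
\item[A3.]
\begin{itemize}
\item[(i)] $\tau_0$ is interior to $\T$, and for each $\epsilon>0$ there is a
$J$ such that $\sum_{j\le J}\|g_j(\tau)\|^2$ is bounded away from zero on
$\{\tau\in\T:\|\tau-\tau_0\|\ge\epsilon\}$;
\item[(ii)] there are $b_i(z)=\sum_{j\ge1}b_{ij}z^j$, $i=1,\dots,p$, with
square summable coefficients, and $\varsigma>0$, such that as
$\tau\to\tau_0$,
\[
\sum_{j=1}^\infty\Bigl\|g_j(\tau)-\sum_{i=1}^p(\tau_i-\tau_{0i})b_{ij}\Bigr\|^2
=O(\|\tau-\tau_0\|^{2+\varsigma});
\]
\item[(iii)] the matrix $A$ with elements
$A_{il}=\sum_j\tr(b_{ij}'b_{lj})$ is nonsingular.
\end{itemize}
\end{itemize}

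If $\T$ is compact and the $\Pi_j$ are continuous, the second part of (i)
merely says that $\tau_0$ is identified. Condition (ii) is local. For
example, let
$\Pi(z;\tau)=\Theta(z;\varphi)^{-1}\operatorname{diag}\{(1-z)^{\delta_i}\}$,
where $\Theta$ is a smoothly parameterized ARMA or exponential filter that is
stationary and invertible at $\varphi_0$. Near $\tau_0$ the second
derivatives of $g$ in $\tau$ are bounded on $\D$ by $K|1-z|^{-1/4}$. Parseval's
identity then gives (ii) with $\varsigma=2$, whatever the values of the
$\delta_{0i}$. Seasonal and cyclical factors at known frequencies are handled
in the same way.

\begin{theorem}\label{th3}
Let (\ref{model}) and \textup{A1--A3} hold. Then as $n\to\infty$,
\[
n^{1/2}(\htau-\tau_0)\to_dN(0,A^{-1}),\qquad
\sup_{\T}\Lambda_n\to_d\chi^2_p .
\]
\end{theorem}

\begin{proof}
By Corollary \ref{cor}, it suffices to treat an approximate maximizer
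$\widetilde\tau$ under $P^*$. By (\ref{basic}),
$d_n(\widetilde\tau)\le\ell$ with probability tending to one, so
$\widetilde\tau\to_p\tau_0$ by A3(i). By A3(ii) and (iii),
$d_n(\tau)$ lies between two positive multiples of
$n^{1/2}\|\tau-\tau_0\|$ for $\tau$ near $\tau_0$ and large $n$. We may
therefore confine $u=n^{1/2}(\tau-\tau_0)$ to a ball of radius $\ell$.

Evaluation at a point of $\D$ is continuous in the $\ell^2$ norm of the
coefficients. Hence $b_i(z)=\partial g(z;\tau_0)/\partial\tau_i$, and $b_i$ is
definable. We may thus add to $\HH$ all linear combinations of the entries of
the remainder $\bar g=g-\sum_i(\tau_i-\tau_{0i})b_i$. On the ball,
$d(\bar g)\le\ell n^{-\varsigma/4}$. Lemma \ref{l4} and (\ref{expand}) now
give, uniformly on the ball,
\begin{equation}\label{lan}
\Lambda_n(\tau)=2u'Z_n-u'A_nu+o_p(1),
\end{equation}
where
\[
Z_{n,i}=-n^{-1/2}\sum_{t=1}^ne_t'v_t(b_i),\qquad
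A_{n,il}=n^{-1}\sum_{t=1}^nv_t(b_i)'v_t(b_l).
\]
Extend the Gaussian sequence $e_t$ to $t\le0$. Then $v_t(b_i)$ differs from
the stationary ergodic sequence $\sum_{j\ge1}b_{ij}e_{t-j}$ by a term,
independent of $e_t$, whose mean square tends to zero. The ergodic theorem and
the martingale central limit theorem \cite{Bill} give $A_n\to_pA$ and
$Z_n\to_dN(0,A)$. Comparing (\ref{lan}) at $\widetilde\tau$ and at
$u=A_n^{-1}Z_n$ yields
$n^{1/2}(\widetilde\tau-\tau_0)=A_n^{-1}Z_n+o_p(1)$ and
$\sup_\T\Lambda_n=Z_n'A_n^{-1}Z_n+o_p(1)$.
\end{proof}

\subsection{Confidence sets}

In practice one does not know whether A3 holds, or nearly fails. Theorem
\ref{th2} makes it unnecessary to know. We invert the likelihood ratio test
using simulated critical values, as was done for autoregressions in
\cite{Andrews,Hansen,HD}. Let $U$ be uniform on $(0,1)$ and independent of the
data, and put
\[
W_n(\tau)=\min\Bigl\{n,\ n\log\frac{R_n(\tau)}{\inf_{\T}R_n}\Bigr\}
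+\frac{U}{\log n},
\]
reading the minimum as $n$ if $\inf_\T R_n=0$. The last term serves only to
break ties, since the likelihood ratio can have atoms. Let
$F_n(\cdot;\tau,\Sigma)$ be the distribution function of $W_n(\tau)$ when the
true parameter is $\tau$ and the innovations are independent $N(0,\Sigma)$.
For a fixed level $\alpha\in(0,1)$, on which $K$ may depend, define
\begin{equation}
\mathcal C_n=\bigl\{\tau\in\T_0:\ R_n(\tau)>0,\
F_n(W_n(\tau);\tau,\Sigma_n(\tau))\le1-\alpha\bigr\}.
\end{equation}

\begin{theorem}\label{th4}
Let (\ref{model}) and \textup{A1, A2} hold. Then
\begin{equation}\label{cover}
|P(\tau_0\in\mathcal C_n)-(1-\alpha)|\le\ell n^{-\gamma},
\end{equation}
and $\mathcal C_n\subset\{\tau:d_n(\tau)\le\ell\}$ outside an event of
probability at most $\ell n^{1-q/2}$.
\end{theorem}

\begin{proof}
Put $\eta=n^{-\gamma}$ and $F^*=F_n(\cdot;\tau_0,\Sigma_0)$. Owing to $U$, the
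function $F^*$ is Lipschitz with constant $\log n$. Applying (\ref{inv}) to
half-lines, conditionally on $U$, we obtain
\begin{equation}\label{kol}
\sup_y|P\{W_n(\tau_0)\le y\}-F^*(y)|\le\ell\eta .
\end{equation}

Next we allow for estimation of $\Sigma_0$. Let $C$ be a nonrandom symmetric
matrix with $\|C-I\|\le\eta$, and let the $\xi_t$ be independent $N(0,I)$.
Compare the samples with innovations $\Sigma_0^{1/2}\xi_t$ and
$\Sigma_0^{1/2}C\xi_t$. Their likelihood ratios are given by (\ref{logdet})
with $e_t=\xi_t$, and with the filters $g$ and $C^{-1}gC$, respectively. The
proofs of (\ref{basic}) and (\ref{expand}) apply to both filters. Their
difference is admissible, and $d(C^{-1}gC-g)\le K\eta\,d(g)$.

On the event of Lemma \ref{l4}(i), both suprema can therefore be restricted
to $\{d_n\le\ell\}$. On this set the two versions of $Q_n$ differ by at most
$\ell\eta$, by the same lemma applied to the difference. By (\ref{expand})
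and Lemma \ref{l4}(ii), the two versions of $W_n(\tau_0)$ differ by at most
$\ell\eta$, except with probability $\ell\eta$. Hence
\[
\sup_y\bigl|F_n(y;\tau_0,\Sigma_0^{1/2}C^2\Sigma_0^{1/2})-F^*(y)\bigr|
\le\ell\eta .
\]
This nonrandom bound holds for every such $C$. Now
$\Sigma_n(\tau_0)=\Sigma_0^{1/2}S\Sigma_0^{1/2}$, and
$\|S^{1/2}-I\|\le\|S-I\|\le\eta$ except with probability $K\eta$. Apart from
that exception, the event $\tau_0\in\mathcal C_n$ lies between the two events
$F^*(W_n(\tau_0))\le1-\alpha\pm\ell\eta$. As $F^*$ is continuous,
(\ref{cover}) follows from (\ref{kol}).

Finally, (\ref{basic}) applied to the Gaussian model shows that
$F_n(\ell;\tau,\Sigma)>1-\alpha$ for all $\tau\in\T_0$ and all $\Sigma$. Every
$\tau\in\mathcal C_n$ thus has $W_n(\tau)\le\ell$, and so
$\Lambda_n(\tau)\ge-\ell$. A second use of (\ref{basic}) gives
$d_n(\tau)\le\ell$.
\end{proof}

Setting $U=0$ in the observed statistic, while retaining it in $F_n$, gives a
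nonrandomized set that contains $\mathcal C_n$. Valid sets can also be
obtained by inverting a test for residual autocorrelation, as in
\cite{LPSY}. Theorem \ref{th4} combines validity with a size that is optimal
up to logarithms at every parameter value.

\section{Extension to deterministic terms and initial values}\label{sec3}

We generalize (\ref{model}) to
\begin{equation}\label{model2}
\Pi(L;\tau_0)x_t=\mu_t(\tau_0)+\varepsilon_t,\quad t\ge1;\qquad
x_t=0,\quad t\le0,
\end{equation}
and form $\Lambda_n$ from the residuals
$\varepsilon_t(\tau)=\Pi(L;\tau)x_t-\mu_t(\tau)$.

\begin{itemize}
\item[A4.] The function $\mu(z;\tau)=\sum_{t\ge1}\mu_t(\tau)z^t$ satisfies
A1(i) and (ii).
\end{itemize}

This admits intercepts, polynomial trends, seasonal dummies, sinusoids of
unknown frequency, and fractional trends with generating function
$z(1-z)^{-\zeta}$ for unknown bounded $\zeta$. They may enter the equation
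directly or be added to $x_t$, since the latter amounts to multiplying their
generating function by $\Pi$. Their coefficients need not be bounded.
Finitely many unknown presample observations can be represented in the same
way.

Full invariance now fails. For a random walk with unknown starting level, the
error in estimating that level is $\varepsilon_1$. We show that only an
initial segment of the innovations can matter. Let $P^{(m)}$ be the
probability under which $\varepsilon_1,\dots,\varepsilon_m$ keep their joint
law, and the later innovations are replaced by independent $N(0,\Sigma_0)$
vectors. Put
\[
h(z;\tau)=\Sigma_0^{-1/2}
\{\Pi(z;\tau)\Pi(z;\tau_0)^{-1}\mu(z;\tau_0)-\mu(z;\tau)\},
\]
add $\sum_{t\le n}\|h_t(\tau)\|^2$ to the definition of $d_n(\tau)^2$, and let
$K$ depend also on the function $\mu$.

\begin{theorem}\label{th5}
Let (\ref{model2}) and \textup{A1, A2, A4} hold. Then for
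$1\le\lambda\le n^{1/18}$,
\[
P\{d_n(\htau)>\ell\lambda\}\le\ell(\lambda^{-q}+n^{1-q/2}).
\]
For $1\le m\le n$, and with $M$, $B$ and $\eta$ as in Theorem \ref{th2},
\begin{equation}\label{inv2}
P(M\in B)\le P^{(m)}(M\in B^\eta)+\ell\,(\eta^{-q}m^{1-q/2})^{1/3},
\end{equation}
and likewise with $P$ and $P^{(m)}$ interchanged.
\end{theorem}

Thus the Prokhorov distance tends to zero uniformly as soon as $m$ is a
sufficiently large power of $\log n$.

\begin{proof}
Add to $\HH$ the functions
$c'\{\Pi(z;\tau)\Pi(z;\tau_1)^{-1}\mu(z;\tau_1)-\mu(z;\tau)\}$, for $c\in\R^r$,
$\tau\in\T$ and $\tau_1\in\T_0$. The standardized residual is
$e_t+v_t(g)+h_t$. So (\ref{logdet}) holds with $V=V(g,h)$, in the notation of
Section \ref{sec5}. On the events of Lemma \ref{l4}(i) and (iii),
(\ref{selfnorm}) holds with $\lambda\ell_1$ in place of $\ell_1$ in its first
inequality. The rest of the proof of Theorem \ref{th1} gives
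\[
\Lambda_n(\tau)\le\ell\lambda^2-\min\{d_n(\tau)^2,n\}/\ell ,
\]
and the first claim follows.

For (\ref{inv2}), choose $\lambda^3=\eta m^{1/2-1/q}$. We may assume
$\lambda\ge1$, as otherwise there is nothing to prove. Then
$\eta\ge n^{-1/6}$ and $\lambda\le n^{1/18}$. Note that A2 also holds under
$P^{(m)}$. We follow the proof of Theorem \ref{th2} with $\rho=\ell\lambda$.
On $\{d_n\le\rho\}$ we have $\|D\|\le\ell\lambda^2$, so the error in
(\ref{expand}) is at most $\ell(\lambda^2\|S-I\|+\lambda^4/n)$. Consequently
(\ref{approx}) holds outside an event of probability at most
\[
\ell\{\lambda^{-q}+(\lambda^2/\eta)^{q/2}n^{1-q/2}\}.
\]
By Lemma \ref{l3}, replacing the innovations after time $m$ changes the
expectation of $\psi(\widetilde M)$ by at most
$\ell(\lambda^2/\eta)^qm^{1-q/2}=\ell\lambda^{-q}$. Since $\lambda^2/\eta\ge1$
and $m\le n$, the sum of these errors is at most $\ell\lambda^{-q}$, which is
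the remainder in (\ref{inv2}).
\end{proof}

Small initial effects need not be modeled at all. In \cite{HR} the truncation
is applied to a stationary short memory input, rather than to the
innovations. For ARMA and exponential inputs, this adds to (\ref{model}) a
term whose mean absolute value decays geometrically. The next result covers
this case, in the notation of Section \ref{sec2}.

\begin{theorem}\label{th6}
Let \textup{A1, A2} hold, and let (\ref{model}) hold with
$\varepsilon_t+\Sigma_0^{1/2}a_t$ in place of $\varepsilon_t$, where the $a_t$
are any random vectors with $\sum_{t\le n}\|a_t\|=O_p(1)$. Then (\ref{basic})
holds with probability tending to one, and $M$ differs by $o_p(1)$ from its
value when $a_t\equiv0$. Corollary \ref{cor} and Theorem \ref{th3} remain
true, with $P^*$ unchanged.
\end{theorem}

\begin{proof}
Write $\bar E$, $\bar V$ and $\bar S$ for the matrices formed from $e_t+a_t$.
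Consider admissible $g$ with $d(g)=1$, so that $\|g_j\|\le K(nj)^{-1/2}$ by
Lemma \ref{l1}(ii). For each $t$, Lemma \ref{l2} shows that the maxima over a
net of $\|v_t(g)\|$ and of $\|\sum_{j\le n-t}g_j\otimes e_{t+j}\|$ have $L^q$
norm at most $Kn^{-1/2}\log n$. Their suprema over all such $g$ and all
$t\le n$ are therefore $O_p(n^{1/q-1/2}\log n)$. By Young's inequality,
$\|\bar V-V\|\le n^{-1/2}\sum_t\|a_t\|$. Hence, uniformly in $g$,
\[
\bar V'\bar E-V'E=\sum_{t=1}^nv_t(g)a_t'
+\sum_{t=1}^n\sum_{j=1}^{n-t}g_ja_te_{t+j}'+(\bar V-V)'(\bar E-E)
=O_p(n^{1/q-1/2}\log n).
\]
Also $\bar S-S=O_p(n^{-1/2})$. By homogeneity in $g$, the bounds of Lemma
\ref{l4}(i) with $h=0$ hold for the barred matrices with probability tending
to one. So do (\ref{basic}) and (\ref{expand}). On $\{d_n\le\ell\}$, the change
in $Q_n$, and hence in $\Lambda_n$, is uniformly $o_p(1)$. This proves the
claim about $M$, and the remaining statements are deduced from it as before.
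\end{proof}

\section{Further comments}\label{sec4}

(1) Condition A1(i) cannot be omitted, even for consistency. Let
$\Pi(z;\theta)=(1-\theta z)^{-1}$ with $\theta\in\R$, $\theta_0=0$ and Gaussian
innovations. The values of $\sum_{i\le n}\varepsilon_is^{i-1}$ at $s=0$ and
$s=\frac13$ have correlation at most $3/\sqrt{10}$. With probability bounded
away from zero they have opposite signs, and the polynomial has a zero
$s\in(0,\frac13)$. At $\theta=1/s$,
\[
\varepsilon_t(\theta)=\sum_{i\le t}s^{i-t}\varepsilon_i
=-\sum_{t<i\le n}s^{i-t}\varepsilon_i ,
\]
so $R_n(\theta)\le\{s/(1-s)\}^2R_n(0)\le R_n(0)/4$. By Theorem \ref{th1}, no
$\theta\in[-1,1]$ does nearly as well, except with vanishing probability. The
unrestricted estimate is therefore inconsistent.

(2) Nor can A1(iii) be omitted: in an explosive autoregression the limit law
of the estimate depends on the distribution of the innovations
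\cite{Anderson}. Some restriction on the conditional variance is also needed,
because conditional heteroskedasticity changes the limiting covariance matrix
even in regular cases \cite{CNT}.

(3) For ARMA and exponential short memory filters, Theorems \ref{th3} and
\ref{th6} contain the univariate central limit theorem of \cite{HR}, and give
the multivariate conclusion of \cite{Nielsen}, with only $q>2$ moments. They
also give the seasonal and cyclical extension suggested in \cite{HR}. Those
papers allow short memory filters that are smooth but have no closed form,
which A1(ii) does not.

(4) Theorem \ref{th2} reduces distribution theory to the Gaussian case, but
does not describe the Gaussian distribution, which need not converge. It also
does not justify simulating at an estimate of $\tau_0$, because that
distribution may vary too rapidly with the parameter. Projections of
$\mathcal C_n$ give uniformly valid, but in general conservative, sets for
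individual parameters. We have not made the constants explicit, and do not
claim that the exponent $\gamma$ is optimal.

(5) Our results concern processes that start at a finite date, apart from the
effects allowed in Section \ref{sec3}. They do not cover long memory processes
with an infinite past, or the exact and Whittle likelihoods for them.

\section{Technical lemmas}\label{sec5}

In this section $\HH$ is any set of functions $f(z)=\sum_{j\ge1}f_jz^j$ with
the following properties. Its members are holomorphic in $\D$ and have real
coefficients. It is closed under multiplication by real constants. It is
contained in a definable family, meaning that its members are obtained by
fixing the parameters in one definable function of $z$ and finitely many real
parameters. Constants depend only on $\HH$, $r$, $q$ and $\kappa$.

We use three known facts.
\begin{itemize}
\item[F1.] The sets in a definable family have a bounded number of connected
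components (\cite{Dries}, Chapter 3).
\item[F2.] A definable family of sets is a Vapnik--Chervonenkis class
(\cite{Lask}; \cite{Dries}, Chapter 5). Hence, for any probability measure
and any $\epsilon\in(0,1)$, the real functions in a definable family that are
bounded by 1 on its support can be covered by $K\epsilon^{-K}$ balls of radius
$\epsilon$ in $L^2$ (\cite{VW}, Theorem 2.6.7).
\item[F3.] If $\sum_{i\ge0}c_iw^i$ is holomorphic in $\D$ and takes no value
more than $\nu$ times, then its modulus is at most
$K_\nu(1-|w|)^{-2\nu}\max_{i\le\nu}|c_i|$, where $K_\nu$ depends only on $\nu$
(\cite{Cart}; \cite{Hayman}, Chapter 2).
\end{itemize}

\begin{lemma}\label{l1}
For $f\in\HH$, write $s_k=\sum_{j\le k}f_j^2$. Then, uniformly in $f$,
\begin{itemize}
\item[(i)] $s_{2k}\le Ks_k$ for all $k\ge K$;
\item[(ii)] $jf_j^2\le Ks_j$ for all $j\ge1$;
\item[(iii)] the set $\{(f_1,\dots,f_n):f\in\HH,\ s_n\le1\}$ can be covered by
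$n^K$ Euclidean balls of radius $n^{-8}$.
\end{itemize}
\end{lemma}

\begin{proof}
We may suppose that $f$ is not identically zero.

(i) The sets $\{z\in\D:f(z)=w\}$ are discrete. By F1 they have at most $\nu$
points, with $\nu$ independent of $f$ and $w$. The same bound holds when
multiplicities are counted, since a small change in $w$ separates multiple
roots. Let $0<y\le\frac12$ and $a=(1-y)e^{i\theta}$. Apply F3 to
$w\mapsto f(a+yw)$ at $w=e^{i\theta}/2$, to get
\[
|f((1-y/2)e^{i\theta})|^2\le K\sum_{l=0}^\nu y^{2l}|f^{(l)}(a)|^2 .
\]
Integrate over $\theta$ and use Parseval's identity. As
$(1-y/2)^2\ge e^{-3y/2}$ and $\frac12\le1-y\le e^{-y}$,
\[
\sum_jf_j^2e^{-3jy/2}\le K_1\sum_jf_j^2(1+jy)^{2\nu}e^{-2jy},
\]
where $K_1$ depends only on $\nu$ and both series converge. Choose $J$ so that
$K_1(1+x)^{2\nu}e^{-x/2}\le\frac12$ for all $x\ge J$. The terms on the right
with $jy\ge J$ can then be absorbed on the left, giving
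\[
\sum_jf_j^2e^{-3jy/2}\le2K_1(1+J)^{2\nu}\sum_{j<J/y}f_j^2 .
\]
For $k\ge2J$ take $y=J/k$. The left side is at least $e^{-3J}s_{2k}$, which
proves (i).

(ii) This is trivial for $j\le K$. For larger $j$, iteration of (i) gives
$\sum_lf_l^2e^{-l/j}\le s_j+\sum_{m\ge0}K^{m+1}s_je^{-2^m}\le Ks_j$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{maxmod}
\max_{|z|=e^{-1/j}}|f(z)|\le\sum_l|f_l|e^{-l/j}\le K(js_j)^{1/2}.
\end{equation}
On this circle, each of $\operatorname{Re}f$ and $\operatorname{Im}f$ is a
real analytic function of the angle. It is either constant or, by F1, takes
every value at most $K$ times. Total variation is the integral over all levels
of the number of times that the level is taken. So the total variation of $f$
on the circle is at most $K(js_j)^{1/2}$. Integrating by parts in the formula
for the $j$th Fourier coefficient, we find
$e^{-1}|f_j|\le Kj^{-1}(js_j)^{1/2}$.

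(iii) By (\ref{maxmod}), the functions concerned are bounded by $Kn^{1/2}$ on
the circle $|z|=e^{-1/n}$. Apply F2 to their rescaled real and imaginary
parts, with the uniform distribution on that circle. By Parseval's identity,
the Euclidean distance between two vectors $(f_1,\dots,f_n)$ is at most $e$
times the $L^2$ distance between the functions.
\end{proof}

Call $(g,h)$ an \emph{admissible pair} if $g$ is a matrix function with $r$
columns and at most $r$ rows, $h$ is a vector function with the same number
of rows, and all their entries lie in $\HH$. Put
\[
d(g,h)^2=n\sum_{j=1}^n\|g_j\|^2+\sum_{t=1}^n\|h_t\|^2,
\]
and let $V(g,h)$ have rows $(v_t(g)+h_t)'$. Thus $d(g)=d(g,0)$ and
$V(g)=V(g,0)$.

Apply Lemma \ref{l1}(iii) to each entry after rescaling. It shows that any
collection of admissible pairs with $d\le n$ contains a \emph{net}, by which we
mean at most $n^K$ members such that every member is within $d$-distance
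$n^{-5}$ of one of them. If $\|S-I\|\le\frac12$, then $\|E\|\le n$, and
Young's inequality gives, for arbitrary coefficients,
\[
\|V(g,h)\|\le\|E\|\sum_{j\le n}\|g_j\|+d(0,h)\le2n\,d(g,h).
\]
On this event, passing to the nearest point of the net changes $V$, $V'E$ and
$\|V\|^2$ by at most $Kn^{-2}$.

We write $\|X\|_q=(\Ex|X|^q)^{1/q}$ for a scalar random variable $X$.

\begin{lemma}\label{l2}
Let $y_1,\dots,y_n$ be martingale differences in $\R^N$, $N\ge2$, and let
$y_t^*=\max_i|y_{ti}|$. Then
\[
\Bigl\|\max_{i\le N}\Bigl|\sum_ty_{ti}\Bigr|\Bigr\|_q
\le K\Bigl(\log N\sum_t\|y_t^*\|_q^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $s=\max(2,\log N)$ and $|y|_s=(\sum_i|y_i|^s)^{1/s}$. This norm is within
a factor $e$ of the maximum norm. It is 2-smooth with constant $(s-1)^{1/2}$,
so Theorem 4.1 of \cite{Pinelis} gives
\[
\Bigl\|\Bigl|\sum_ty_t\Bigr|_s\Bigr\|_q
\le K\bigl\|\max_t|y_t|_s\bigr\|_q
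+Ks^{1/2}\Bigl\|\Bigl(\sum_t\Ex_{t-1}|y_t|_s^2\Bigr)^{1/2}\Bigr\|_q ,
\]
where $\Ex_{t-1}$ is conditional expectation given the past. By the
inequalities of Minkowski and Jensen, both norms on the right are at most
$e(\sum_t\|y_t^*\|_q^2)^{1/2}$.
\end{proof}

Let $\xi_1,\dots,\xi_n$ be independent $N(0,I)$ vectors, independent of
$\F_n$, and write $e^{(m)}=(e_1,\dots,e_m,\xi_{m+1},\dots,\xi_n)$.

\begin{lemma}\label{l3}
Let \textup{A2} hold, and let $\rho\ge1$ and $\beta\ge1$. Let
$Q=(Q_1,\dots,Q_N)$, $N\le n^K$, be functions of $(e_1,\dots,e_n)$, each of
the form
\[
c\|V(g,h)\|^2+\tr\{CV(g,h)'E\},
\]
where $|c|\le1$, $\|C\|\le2r$, and $(g,h)$ is admissible with
$d(g,h)\le\rho$. Let $\Phi:\R^N\to[0,1]$ be three times continuously
differentiable, with
$|\Phi^{(j)}(x)[u_1,\dots,u_j]|\le\beta^j\prod_l\|u_l\|_\infty$ for
$j=1,2,3$. Then for $1\le m\le n$,
\[
|\Ex\Phi(Q(e^{(n)}))-\Ex\Phi(Q(e^{(m)}))|
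\le K(\beta\rho^2\log n)^qm^{1-q/2}.
\]
If every $h$ is zero, then
\[
|\Ex\Phi(Q(e^{(n)}))-\Ex\Phi(Q(e^{(0)}))|
\le K(\beta\rho^2\log n)^qn^{1-q/2}.
\]
\end{lemma}

\begin{proof}
Write $Q_i(y)=Q_i(0)+\sum_tb_{it}'y_t+\sum_{s,t}y_s'A_{ist}y_t$, with
$A_{ist}=A_{its}'$. We claim that
\begin{equation}\label{coef}
\|A_{ist}\|\le\frac{K\rho^2}{(n|s-t|)^{1/2}}\quad(s\ne t),\qquad
\|A_{itt}\|\le\frac{\rho^2}n,\qquad\|b_{it}\|\le\frac{K\rho^2}{t^{1/2}} .
\end{equation}
For the terms arising from $V'E$ this follows from Lemma \ref{l1}(ii), which
gives $\|g_j\|\le K\rho(nj)^{-1/2}$ and $\|h_t\|\le K\rho t^{-1/2}$. These
terms contribute nothing to $A_{itt}$. In $\|V\|^2$, the quadratic
coefficients are $\sum_ug_{u-s}'g_{u-t}$ and the linear ones are
$2\sum_ug_{u-t}'h_u$. By the Cauchy--Schwarz inequality their norms are at
most $\rho^2/n$ and $2\rho^2n^{-1/2}$. This proves (\ref{coef}). If $h=0$, then
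$b_{it}=0$.

The sequences $e^{(t)}$ and $e^{(t-1)}$ differ only in position $t$. As a
function of the vector $y$ in that position,
\[
Q=Q^\circ+\Delta_1(y)+\Delta_2(y),
\]
where $\Delta_1$ is linear and $\Delta_2$ is quadratic. We have
$\|\Delta_1\|_\infty\le Y_t\|y\|$ and
$\|\Delta_2\|_\infty\le\rho^2\|y\|^2/n$, with
\[
Y_t=\max_{i\le N}\Bigl\|b_{it}+2\sum_{s<t}A_{its}e_s
+2\sum_{s>t}A_{its}\xi_s\Bigr\| .
\]
The summands indexed by $s$ are martingale differences. By (\ref{coef}) and
Lemma \ref{l2}, their contribution to $\|Y_t\|_q$ is at most
\[
K\rho^2\Bigl(\log n\sum_{s\ne t}\frac1{n|s-t|}\Bigr)^{1/2}
\le K\rho^2n^{-1/2}\log n .
\]
Thus $\|Y_t\|_q\le K\rho^2t^{-1/2}\log n$, and $t^{-1/2}$ can be replaced by
$n^{-1/2}$ if every $h$ is zero.

Put $u=\beta(Y_t+\rho^2n^{-1/2})\|y\|$, so that
$\beta\|\Delta_1\|_\infty\le u$ and $\beta\|\Delta_2\|_\infty\le u^2$. Write
\[
\Phi(Q)=\Phi(Q^\circ)+\Phi^{(1)}(Q^\circ)[\Delta_1+\Delta_2]
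+\tfrac12\Phi^{(2)}(Q^\circ)[\Delta_1,\Delta_1]+r_1+r_2,
\]
where $r_1$ is the remainder in the second-order Taylor expansion of
$\Phi(Q^\circ+\Delta_1)$, and
\[
r_2=\Phi(Q)-\Phi(Q^\circ+\Delta_1)-\Phi^{(1)}(Q^\circ)[\Delta_2].
\]
Then $|r_1|\le\min(u^2,u^3)$, while the mean value theorem gives
$|r_2|\le u^2\min(2,u+u^2)$. Since $2<q\le3$, $|r_1|+|r_2|\le3u^q$.

Condition on $\F_{t-1}$ and $\xi_{t+1},\dots,\xi_n$. This fixes $Q^\circ$,
$Y_t$ and the coefficients of $\Delta_1$ and $\Delta_2$. The first three terms
of the expansion form a polynomial of degree two in $y$. By A2, they have the
same conditional expectation at $y=e_t$ as at $y=\xi_t$. Hence
\[
|\Ex\Phi(Q(e^{(t)}))-\Ex\Phi(Q(e^{(t-1)}))|
\le6\kappa\beta^q\,\Ex(Y_t+\rho^2n^{-1/2})^q .
\]
Summing over $t>m$, or over all $t$, gives the two assertions.
\end{proof}

\begin{lemma}\label{l4}
Let \textup{A2} hold.
\begin{itemize}
\item[(i)] Outside an event of probability at most $\ell n^{1-q/2}$, we have
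$\|S-I\|\le\frac12$ and, for all admissible pairs,
\begin{gather}
\|V(g)'E\|\le Kd(g)\log n,\qquad\|V(g)\|^2\le Kd(g)^2\log n,\label{upper}\\
\|V(g,h)\|^2\ge d(g,h)^2/\ell .\label{lower}
\end{gather}
\item[(ii)] For all $y>0$, $P(\|S-I\|>y)\le Ky^{-q/2}n^{1-q/2}$.
\item[(iii)] For $\lambda\ge1$, outside the event excluded in \textup{(i)} and a
further event of probability at most $K\lambda^{-q}$, every admissible pair
$(0,h)$ satisfies $\|V(0,h)'E\|\le\lambda\,d(0,h)\log n$.
\end{itemize}
\end{lemma}

\begin{proof}
The entries of $e_te_t'-I$ are martingale differences with bounded moments of
order $q/2\in(1,2)$. By the inequality of \cite{BE}, the moment of that order
of their sum is at most $Kn$. Markov's inequality gives (ii), and with it the
first assertion of (i).

In the other assertions, squared norms add over the rows of $(g,h)$, and both
sides are homogeneous. So it suffices to consider pairs with one row and with
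$d=1$.

\emph{Proof of (\ref{upper}).} Take a net of the rows $g$ with $d(g)=1$. Let
$Q_1,\dots,Q_N$ list the values of $\|V(g)\|^2$ and the entries of $V(g)'E$ on
this net. Each is a quadratic form whose symmetric matrix has Euclidean norm
at most 1 and trace in $[0,1]$. Indeed, the matrix of $\|V(g)\|^2$ is
nonnegative definite with trace $\sum_j(n-j)\|g_j\|^2\le1$. The others have
zero diagonal, and squared norm bounded by the same sum. For Gaussian
arguments, diagonalization gives $\Ex\exp(\pm Q_i/4)\le K$. So
$\max_i|Q_i(e^{(0)})|\le K\log n$ except with probability $1/n$.

Now let $\chi:\R\to[0,1]$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on
$[1,\infty)$. Put
\[
\Phi(x)=\chi\Bigl(\log\sum_{i\le N}(e^{x_i}+e^{-x_i})-K_2\log n\Bigr).
\]
If $K_2$ is large enough, $\Ex\Phi(Q(e^{(0)}))\le1/n$. Lemma \ref{l3}, with
$\rho=1$ and $\beta=K$, then gives
\[
P\Bigl\{\max_i|Q_i(e^{(n)})|\ge K_2\log n+1\Bigr\}
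\le n^{-1}+K(\log n)^qn^{1-q/2}.
\]
Passing from the net to all $g$ proves (\ref{upper}).

\emph{Proof of (\ref{lower}).} Let $K_3\ge1$ be the constant in
(\ref{upper}), and let $d(g,h)=1$. If $d(g)^2\le(16K_3\log n)^{-1}$, then
$\|V(g)\|\le\frac14$ and $\|V(0,h)\|=d(0,h)\ge\frac12$. In that case
$\|V(g,h)\|\ge\frac14$. Take a net of the remaining pairs, fix one of its
members, and write $w_t=v_t(g)+h_t$.

Let $k=\lceil K_4\log n\rceil$ and $l=\lfloor n/(2k)\rfloor$. Divide the first
$2kl$ times into $k$ consecutive blocks of length $2l$. Consider the block
that follows time $t_0$, and a time $t$ in its second half. Then $w_t$ is the
sum of an $\F_{t_0}$-measurable variable and the martingale sum
$\sum_{j<t-t_0}g_je_{t-j}$. Given $\F_{t_0}$, the latter has mean zero and
variance
\[
\sigma_t^2=\sum_{j<t-t_0}\|g_j\|^2\ge\sigma^2,\qquad\text{where }
\sigma^2=\sum_{j\le l}\|g_j\|^2 .
\]
Iterating Lemma \ref{l1}(i) gives
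$\sigma^2\ge K^{-1}(l/n)^K\sum_{j\le n}\|g_j\|^2$. Since $n/l\le4k$,
\begin{equation}\label{energy}
l\sigma^2\ge d(g)^2/\ell\ge1/\ell .
\end{equation}
By the inequalities of Burkholder and Minkowski, the conditional $q$th
absolute moment of the martingale sum is at most $K\sigma_t^q$. Therefore
\[
\Ex(|w_t|^q\mid\F_{t_0})\le K\{\Ex(w_t^2\mid\F_{t_0})\}^{q/2},\qquad
\Ex(w_t^2\mid\F_{t_0})\ge\sigma^2 .
\]
The Paley--Zygmund inequality gives
$P(w_t^2\ge\sigma^2/2\mid\F_{t_0})\ge2c$, where $c>0$ depends only on $q$ and
$\kappa$.

The proportion of times in the second half of the block at which
$w_t^2\ge\sigma^2/2$ thus has conditional mean at least $2c$. Being at most 1,
it is at least $c$ with conditional probability at least $c$. When this
happens, the block contributes at least $cl\sigma^2/2$ to $\|V(g,h)\|^2$. By
successive conditioning, the probability that it happens in no block is at
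most $(1-c)^k$. Choose $K_4$ so large that the sum of these probabilities over
the net is at most $1/n$. In view of (\ref{energy}), $\|V(g,h)\|^2\ge1/\ell$
throughout the net, outside an event of that probability. The error $Kn^{-2}$
in passing from the net is negligible, and (\ref{lower}) follows.

\emph{Proof of (iii).} If $d(0,h)=1$, then $|h_t|\le Kt^{-1/2}$ by Lemma
\ref{l1}(ii). By Lemma \ref{l2}, the maximum of $\|\sum_th_te_t\|$ over a net
has $L^q$ norm at most $K\log n$. It exceeds $\frac12\lambda\log n$ with
probability at most $K\lambda^{-q}$, and we pass from the net as before.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Anderson} Anderson, T. W. (1959). On asymptotic distributions of
estimates of parameters of stochastic difference equations. \emph{Ann. Math.
Statist.} \textbf{30} 676--687.

\bibitem{Andrews} Andrews, D. W. K. (1993). Exactly median-unbiased estimation
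of first order autoregressive/unit root models. \emph{Econometrica}
\textbf{61} 139--165.

\bibitem{AC} Andrews, D. W. K. and Cheng, X. (2012). Estimation and inference
with weak, semi-strong, and strong identification. \emph{Econometrica}
\textbf{80} 2153--2211.

\bibitem{Bill} Billingsley, P. (1961). The Lindeberg--L\'evy theorem for
martingales. \emph{Proc. Amer. Math. Soc.} \textbf{12} 788--792.

\bibitem{Bloom} Bloomfield, P. (1973). An exponential model for the spectrum
of a scalar time series. \emph{Biometrika} \textbf{60} 217--226.

\bibitem{Cart} Cartwright, M. L. (1935). Some inequalities in the theory of
functions. \emph{Math. Ann.} \textbf{111} 98--118.

\bibitem{CNT} Cavaliere, G., Nielsen, M. \O. and Taylor, A. M. R. (2017).
Quasi-maximum likelihood estimation and bootstrap inference in fractional time
series models with heteroskedasticity of unknown form. \emph{J. Econometrics}
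\textbf{198} 165--188.

\bibitem{CHI} Chan, N. H., Huang, S.-F. and Ing, C.-K. (2013). Moment bounds
and mean squared prediction errors of long-memory time series. \emph{Ann.
Statist.} \textbf{41} 1268--1298.

\bibitem{CW} Chan, N. H. and Wei, C. Z. (1988). Limiting distributions of
least squares estimates of unstable autoregressive processes. \emph{Ann.
Statist.} \textbf{16} 367--401.

\bibitem{Chatterjee} Chatterjee, S. (2005). A simple invariance theorem.
arXiv:math/0508213.

\bibitem{CCK} Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian
approximations and multiplier bootstrap for maxima of sums of high-dimensional
random vectors. \emph{Ann. Statist.} \textbf{41} 2786--2819.

\bibitem{DS} Davis, R. A. and Song, L. (2011). Unit roots in moving averages
beyond first order. \emph{Ann. Statist.} \textbf{39} 3062--3091.

\bibitem{DH} Dunsmuir, W. and Hannan, E. J. (1976). Vector linear time series
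models. \emph{Adv. in Appl. Probab.} \textbf{8} 339--364.

\bibitem{GHR} Giraitis, L., Hidalgo, J. and Robinson, P. M. (2001). Gaussian
estimation of parametric spectral density with unknown pole. \emph{Ann.
Statist.} \textbf{29} 987--1023.

\bibitem{Hannan} Hannan, E. J. (1973). The asymptotic theory of linear
time-series models. \emph{J. Appl. Probab.} \textbf{10} 130--145.

\bibitem{Hansen} Hansen, B. E. (1999). The grid bootstrap and the
autoregressive model. \emph{Rev. Econ. Statist.} \textbf{81} 594--607.

\bibitem{Hayman} Hayman, W. K. (1994). \emph{Multivalent Functions}, 2nd ed.
Cambridge Univ. Press, Cambridge.

\bibitem{HD} Holberg, C. and Ditlevsen, S. (2023). Uniform inference for
cointegrated vector autoregressive processes. arXiv:2306.03632.

\bibitem{HN} Hualde, J. and Nielsen, M. \O. (2020). Truncated sum of squares
estimation of fractional time series models with deterministic trends.
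\emph{Econometric Theory} \textbf{36} 751--772.

\bibitem{HR} Hualde, J. and Robinson, P. M. (2011). Gaussian pseudo-maximum
likelihood estimation of fractional time series models. \emph{Ann. Statist.}
\textbf{39} 3152--3181.

\bibitem{Johansen} Johansen, S. (1988). Statistical analysis of cointegration
vectors. \emph{J. Econom. Dynam. Control} \textbf{12} 231--254.

\bibitem{JN} Johansen, S. and Nielsen, M. \O. (2012). Likelihood inference for
a fractionally cointegrated vector autoregressive model. \emph{Econometrica}
\textbf{80} 2667--2732.

\bibitem{Lask} Laskowski, M. C. (1992). Vapnik--Chervonenkis classes of
definable sets. \emph{J. London Math. Soc. (2)} \textbf{45} 377--384.

\bibitem{LPSY} Li, J., Phillips, P. C. B., Shi, S. and Yu, J. (2025). Weak
identification of long memory with implications for volatility modeling.
\emph{Rev. Financ. Stud.} \textbf{38}.

\bibitem{Nielsen} Nielsen, M. \O. (2015). Asymptotics for the
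conditional-sum-of-squares estimator in multivariate fractional time-series
models. \emph{J. Time Ser. Anal.} \textbf{36} 154--188.

\bibitem{Mik} Mikusheva, A. (2007). Uniform inference in autoregressive
models. \emph{Econometrica} \textbf{75} 1411--1452.

\bibitem{Pinelis} Pinelis, I. (1994). Optimum bounds for the distributions of
martingales in Banach spaces. \emph{Ann. Probab.} \textbf{22} 1679--1706.

\bibitem{RH} Robinson, P. M. and Hualde, J. (2003). Cointegration in
fractional systems with unknown integration orders. \emph{Econometrica}
\textbf{71} 1727--1766.

\bibitem{Rotar} Rotar', V. I. (1979). Limit theorems for polylinear forms.
\emph{J. Multivariate Anal.} \textbf{9} 511--530.

\bibitem{RY} Roytwarf, N. and Yomdin, Y. (1997). Bernstein classes.
\emph{Ann. Inst. Fourier} \textbf{47} 825--858.

\bibitem{SMTJR} Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B.
(2018). Learning without mixing: Towards a sharp analysis of linear system
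identification. \emph{Proc. Mach. Learn. Res.} \textbf{75} 439--473.

\bibitem{Dries} van den Dries, L. (1998). \emph{Tame Topology and O-minimal
Structures}. Cambridge Univ. Press, Cambridge.

\bibitem{DM} van den Dries, L. and Miller, C. (1994). On the real exponential
field with restricted analytic functions. \emph{Israel J. Math.} \textbf{85}
19--56.

\bibitem{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak
Convergence and Empirical Processes}. Springer, New York.

\bibitem{BE} von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th
absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math.
Statist.} \textbf{36} 299--303.

\end{thebibliography}
\end{document}
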